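# AN ELEMENTARY PROOF OF THE STRONG CONSISTENCY OF RÓŻAŃSKI'S ESTIMATOR OF A SQUARED L₂-NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Różański's kernel estimator of the squared $L_2$-norm of a continuous Poisson intensity on $[0,1]^p$, with bandwidths $n^{-\beta}$, $0<\beta p<1$, is asymptotically unbiased and strongly consistent. We prove this from one variance computation and the positivity of the estimator, without martingales or any law of large numbers. The kernel may be any probability density, whereas the original argument needs it to be square integrable. For square integrable kernels we also give a short proof of the corresponding theorem for a Wiener random field.

*Mathematics Subject Classification*: 62M09, 62G05, 60F15.

*Key words and phrases*: Poisson random field, Wiener random field, kernel estimator, truncation, strong consistency.

**Introduction.** Różański (1995) adapted an idea of Schuster (1974) to estimate $\int\lambda^2$ from independent copies of a Poisson field with intensity $\lambda$. His proof of strong consistency, the only one known to us, rests on the multiparameter stochastic integrals of Cairoli and Walsh (1975) and on the Rademacher–Men'shov theorem. It also needs a square integrable kernel, although the theorem is stated without this assumption (see Remark 1.1).

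Both tools can be avoided, because the estimator is a finite sum of non-negative terms, one for each pair of observed points. We cap every term at a constant $c$ larger than the expected limit. A capped sum that is smaller than $c$ equals the original sum, so the probability of a truncation never has to be estimated. The other ingredients are classical. The use of truncation, geometric subsequences and monotonicity is due to Etemadi (1981). The variance is found by counting common points, as in Hoeffding (1948), and the mean is expressed through an autocorrelation, as in Giné and Nickl (2008). Section 2, which is not needed for the main theorem, uses the subsequence of squares of Rajchman (1932).

## 1. Consistency of the estimator for the intensity of a Poisson random field

DEFINITION 1.1. Let $\mu$ be a finite non-atomic measure. A random finite set is a *Poisson field with mean measure* $\mu$ if the number of its points in each measurable set $B$ is Poisson with mean $\mu(B)$, and these numbers are independent for disjoint sets. We identify the field with its counting measure. If $\mu(du)=\lambda(u)\,du$ on $I=[0,1]^p$, then $\lambda$ is its *intensity*.

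Such a field can be realized as $\nu$ independent points with law $\mu/|\mu|$, where $\nu$ is Poisson with mean $|\mu|$, the total mass. Since $E\,\nu(\nu-1)\cdots(\nu-s+1)=|\mu|^s$, the sum of a function $F\ge0$ over ordered $s$-tuples of distinct points has mean $\int F\,d\mu^s$.

Let $S$ be the sum of a bounded symmetric function $g\ge0$ over unordered pairs of distinct points. Then $ES=\frac12\iint g\,d\mu\,d\mu$ and

$$\operatorname{Var}S=\int\Big(\int g(x,y)\,\mu(dy)\Big)^2\mu(dx)+\frac12\iint g^2\,d\mu\,d\mu. \tag{1}$$

Indeed, in the expansion of $S^2$ two pairs have no, one or two points in common. These cases contribute to $ES^2$, respectively, $(ES)^2$ and the two terms of (1). (For sums of any order see Reitzner and Schulte (2013), Lemma 3.5.)

The following is Theorem 1.1 of Różański (1995). His assumption that $K$ vanishes outside $[-1,1]^p$ will not be needed.

THEOREM 1.1. *Let $N_1,N_2,\ldots$ be independent Poisson fields on $I$ with the same continuous intensity $\lambda$. Let $K$ be a probability density on $\mathbb R^p$, and let $b_k=k^{-\beta}$ with $0<\beta p<1$. Put*

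$$\delta_n=\frac1{n-1}\sum_{j=2}^n\frac1{j-1}\sum_{k=1}^{j-1}\frac1{b_k^p}\int_I\int_I K\Big(\frac{z-u}{b_k}\Big)N_k(du)\,N_j(dz)$$

*and $\theta=\int_I\lambda^2(u)\,du$. Then $E\delta_n\to\theta$, and $\delta_n\to\theta$ almost surely.*

Proof. Set $\alpha=\beta p$, $L=\max\lambda$ and $c=\theta+1$. We write $\sum_{k,j}$ for the sum over $1\le k\le j\le n$, so that $\sum_{k,j}1/(nj)=1$. The letter $C$ denotes constants independent of $n$.

For $1\le k\le j\le n$, each pair of points $u\in N_k$, $z\in N_{j+1}$ contributes to $\delta_{n+1}$ the term

$$\frac{k^\alpha}{nj}K\Big(\frac{z-u}{b_k}\Big).$$

Replace every such term by its minimum with $c$, and call the resulting sum $S_n$. The terms are non-negative, so

$$S_n\le\delta_{n+1},\quad\text{with equality whenever } S_n<c. \tag{2}$$

If each point is labelled with the index of its field, then $N_1,\ldots,N_{n+1}$ form a single Poisson field on $\{1,\ldots,n+1\}\times I$. Its mean measure $\mu$ is $\lambda(u)\,du$ on each copy of $I$. Thus (1) applies to $S_n$, with $g$ equal to the capped term for points with different labels and to zero otherwise.

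*The mean.* Extend $\lambda$ by zero and put $\rho(t)=\int\lambda(u)\lambda(u+t)\,du$. Then $0\le\rho\le\theta$ by the Cauchy–Schwarz inequality. Dominated convergence shows first that $\rho(t)\to\theta$ as $t\to0$, and then that

$$a_k:=\int\min\{k^{2-\alpha},K(v)\}\,\rho(b_kv)\,dv\to\theta.$$

The substitution $z=u+b_kv$ gives

$$ES_n=\sum_{k,j}\frac1{nj}\int\min\{cnjk^{-\alpha},K(v)\}\,\rho(b_kv)\,dv,$$

and the same formula for $E\delta_{n+1}$ with $K(v)$ in place of the minimum. As $cnj\ge k^2$, we get

$$\frac1n\sum_{j=1}^n\frac1j\sum_{k=1}^j a_k\le ES_n\le E\delta_{n+1}\le\theta.$$

Averaging preserves limits, so both $ES_n$ and $E\delta_{n+1}$ tend to $\theta$.

*The variance.* Let $x$ have label $i$. The labels below $i$ contribute at most $L/n$ to $\int g(x,y)\,\mu(dy)$, and those above $i$ at most $\sum_{j=i}^nL/(nj)$. This integral is therefore at most

$$d_n:=L(2+\log n)/n,$$

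and the first term of (1) is at most $(n+1)Ld_n^2\le Cn^{-1/2}$. By the same substitution as before, the second term equals

$$\sum_{k,j}\int\min\Big\{c^2k^{-\alpha},\frac{k^\alpha}{(nj)^2}K^2(v)\Big\}\rho(b_kv)\,dv.$$

A sum of minima is at most the minimum of the sums, and

$$\sum_{k,j}k^{-\alpha}\le Cn^{2-\alpha},\qquad\sum_{k,j}\frac{k^\alpha}{(nj)^2}\le\frac1{n^2}\sum_{j=1}^nj^{\alpha-1}\le\frac C{n^{2-\alpha}}. \tag{3}$$

Hence

$$\operatorname{Var}S_n\le Cn^{-1/2}+C\int\min\Big\{n^{2-\alpha},\frac{K^2(v)}{n^{2-\alpha}}\Big\}\,dv. \tag{4}$$

*Convergence.* Fix $q>1$ and put $n_m=\lceil q^m\rceil$ and $r=q^{2-\alpha}$, so that $r^m\le n_m^{2-\alpha}\le4r^m$. For every $t\ge0$, summing two geometric series, over $r^m\le t$ and over $r^m>t$, gives

$$\sum_{m\ge1}\min\{r^m,t^2r^{-m}\}\le\frac{2r}{r-1}\,t.$$

Take $t=K(v)$ and integrate. Since $\int K=1$, it follows from (4) that

$$E\sum_m(S_{n_m}-ES_{n_m})^2<\infty.$$

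Thus $S_{n_m}\to\theta$ almost surely. As $\theta<c$, (2) yields $\delta_{n_m+1}\to\theta$ almost surely.

Finally, $n\delta_{n+1}$ is non-decreasing in $n$, so for $n_m\le n\le n_{m+1}$,

$$\frac{n_m}{n_{m+1}}\,\delta_{n_m+1}\le\delta_{n+1}\le\frac{n_{m+1}}{n_m}\,\delta_{n_{m+1}+1}.$$

Therefore $\theta/q\le\liminf\delta_n\le\limsup\delta_n\le q\theta$ almost surely. Letting $q\downarrow1$ along a sequence completes the proof. ∎

Remark 1.1. If $\int K^2<\infty$, no cap is needed. Formula (1) extends to the uncapped sum by monotone convergence, and with (3) it gives $\operatorname{Var}\delta_{n+1}=O(n^{-1}\log^2n)$. This is summable along $n=m^2$, and the monotonicity of $n\delta_{n+1}$ finishes the proof.

The original argument is confined to this case. For example, take $p=1$, $\lambda\equiv1$ and $K(v)=\frac14|v|^{-1/2}$ for $0<|v|\le1$, with $K=0$ elsewhere. The hypotheses of Różański (1995) hold, but the variables $U_j$ to which he applies the Rademacher–Men'shov theorem have infinite variance. His formula for $\delta_n-E\delta_n$ also leaves out the two terms that are linear in the centred fields. Here they are accounted for by the first term of (1).

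Remark 1.2. Theorem 1.1 remains true for $0<\beta p<2$. The condition $\alpha<1$ was used only for the first sum in (3). To avoid that sum, use

$$\min\{c,t\}^2\le c^2\min\{t^{1/2},t^2\},\qquad\sum_{k,j}(njk^\alpha)^{-1/2}\le Cn^{1-\alpha/2}.$$

The first entry of the minimum in (4) then becomes $(n^{2-\alpha}K(v))^{1/2}$. Splitting at $r^m=t$ again bounds $\sum_m\min\{(r^mt)^{1/2},t^2r^{-m}\}$ by a constant multiple of $t$, and the rest is unchanged.

## 2. Consistency of the estimator for a function observed in white noise

DEFINITION 2.1. A *Wiener measure* on $I$ is a centred Gaussian family $W(B)$, indexed by Borel sets, with $EW(A)W(B)=\operatorname{vol}(A\cap B)$.

Let $W_1,W_2,\ldots$ be independent Wiener measures. The maps $1_A\mapsto W_k(A)$ and, for $k\ne j$, $1_{A\times B}\mapsto W_k(A)W_j(B)$ extend to linear isometries on $L_2(I)$ and $L_2(I\times I)$. They define the single and double integrals, which have mean zero. Two such integrals involving different sets of indices are orthogonal: for indicators this follows from independence, and in general by approximation.

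The observations are now $X_k(du)=f(u)\,du+W_k(du)$. An integral against $X_k(du)\,X_j(dz)$ is the sum of the four integrals obtained by multiplying out.

THEOREM 2.1. *Let $f$ be continuous on $I$, let $K$ be a square integrable probability density on $\mathbb R^p$, and let $b_k=k^{-\beta}$ with $0<\beta p<1$. Define $\delta_n$ as in Theorem 1.1 with $X_k$ in place of $N_k$, and put $\theta=\int_If^2(u)\,du$. Then $E\delta_n\to\theta$, and $\delta_n\to\theta$ almost surely.*

Proof. Define $\alpha$, $\rho$ and $d_n$ as before, with $f$ in place of $\lambda$ and $L=\max|f|$. We have $\delta_{n+1}=n^{-1}\sum_{j=1}^nY_j$, where

$$Y_j=\frac1j\sum_{k=1}^jk^\alpha\int_I\int_IK\Big(\frac{z-u}{b_k}\Big)X_k(du)\,X_{j+1}(dz).$$

Since $|\rho|\le\theta$ and $\rho(t)\to\theta$ as $t\to0$,

$$EY_j=\frac1j\sum_{k=1}^j\int K(v)\rho(b_kv)\,dv\to\theta.$$

Hence $E\delta_n\to\theta$.

In $\delta_{n+1}$, the single integrals against a given $W_i$ combine into one whose integrand is bounded in absolute value by $d_n$. Orthogonality and (3) give

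$$\operatorname{Var}\delta_{n+1}\le(n+1)d_n^2+\|K\|_2^2\sum_{k,j}\frac{k^\alpha}{(nj)^2}=O(n^{-1}\log^2n).$$

This is summable along the squares, so $\delta_{m^2+1}\to\theta$ almost surely.

Orthogonality also gives $\operatorname{Var}Y_j\le L^2+L^2/j+\|K\|_2^2\,j^{\alpha-1}$, whence $EY_j^2\le C$ for all $j$. For $m^2\le n<(m+1)^2$,

$$\Big|\delta_{n+1}-\frac{m^2}n\,\delta_{m^2+1}\Big|\le R_m:=\frac1{m^2}\sum_{m^2<j<(m+1)^2}|Y_j|.$$

The last sum has $2m$ terms, so $ER_m^2\le4C/m^2$. Thus $\sum_mR_m^2<\infty$ almost surely, and $\delta_n\to\theta$ almost surely. ∎

Remark 2.1. This is Theorem 2.1 of Różański (1995), with two clarifications. The inner sum is printed there with upper limit $n$, which we read as $j-1$, in agreement with the Poisson case. We have also stated the condition $\int K^2<\infty$, which ensures that the double Wiener integrals are defined.
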